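\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The extended-rational Arnoldi error bound for the exponential:\\
a counterexample, and a short proof for positive semidefinite matrices
and real shifts outside the spectral interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bentbib, El Ghomari and Jbilou stated a bound, uniform in $t\ge0$, for the error of the global extended-rational Arnoldi approximation of $e^{-tA}V$. We show that it is false in the stated generality: it fails for a symmetric positive definite matrix of order three and one real shift. We prove the same inequality, with the same constant $1$, when $A$ is symmetric positive semidefinite and the shifts are real and lie outside its spectral interval. The proof uses the remainder of polynomial interpolation and the Schwarz--Pick lemma, and the constant is best possible. For $m$ arbitrary shifts outside the spectrum, and any $A$ with $A+A^T$ positive semidefinite, we prove the inequality with the additional factor $\frac2\pi(2+\ln(8m))$.
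\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ and $V\in\R^{n\times p}$. The block $e^{-tA}V$ solves the problem $U'=-AU$, $U(0)=V$, which is obtained, for instance, by discretizing a diffusion equation in space. For large $n$ it is usually approximated in a polynomial or rational Krylov subspace \cite{Saad,Guttel}. Bentbib, El Ghomari and Jbilou \cite{BEJ} use the global extended-rational subspace
\begin{equation}\label{K}
\K=\operatorname{span}\Big\{V,AV,\ldots,A^{m-1}V,\ (A-s_1I)^{-1}V,\ldots,\prod_{i=1}^m(A-s_iI)^{-1}V\Big\},
\end{equation}
where the only condition on the shifts $s_i$ is that they are not eigenvalues of $A$. Let $U_{2m}(t)$ be the resulting approximation, let $\lambda_1,\ldots,\lambda_{2m}$ be the Ritz values, and set
\[
g(z)=\frac{(z-\lambda_1)\cdots(z-\lambda_{2m})}{(z-s_1)\cdots(z-s_m)},
\qquad M=\sup_{z\in i\R}\frac1{|g(z)|}.
\]
Their main error estimate \cite[Theorem 2]{BEJ} asserts that, for a positive matrix $A$ with spectrum in $[0,\infty)$,
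\begin{equation}\label{main}
\sup_{t\ge0}\|e^{-tA}V-U_{2m}(t)\|_F\le M\,\|g(A)V\|_F .
\end{equation}

The argument in \cite{BEJ} follows ideas of Druskin, Knizhnerman and Zaslavsky \cite{DKZ}. It constructs a skeleton approximation of the resolvent and inverts a Laplace transform. The factor $1/g$ is then bounded by $M$, while the rest of the integrand is integrated without taking its modulus. This step is not valid for an oscillatory integral. The closest valid estimate that we know is due to Massei and Robol \cite[Lemma 3.5 and Theorem 3.6]{MR}. They treat the analogous integral when the zeros of the rational function are the negatives of its poles. Their constant grows logarithmically with the degree and with the condition number of $A$.

The inequality \eqref{main} cannot be proved at its stated strength, because it is false: Example~1 violates it with a symmetric positive definite $A$ and a shift between two eigenvalues. We prove the following two statements instead.
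\begin{itemize}
\item If $A$ is symmetric positive semidefinite and the shifts are real and outside $[\lambda_{\min}(A),\lambda_{\max}(A)]$, then \eqref{main} holds exactly as written (Theorem~\ref{th:main}). This covers every choice of negative shifts.
\item If $A+A^T$ is positive semidefinite, then \eqref{main} holds for all admissible shifts once its right-hand side is multiplied by $\frac2\pi(2+\ln(8m))$ (Theorem~\ref{th:log}).
\end{itemize}
The proofs use no result of \cite{BEJ}, and need neither the skeleton approximation nor the Arnoldi recurrences.

Section 2 gives a formula for the error and an inequality for rational functions. The two theorems are proved in Section 3, and Section 4 contains the examples.

\section{The extended-rational approximation and its error}

\subsection{Preliminaries and notations}

As in \cite{BEJ}, the $2m$ blocks in \eqref{K} are taken to be linearly independent. If some shifts are not real, we work with complex blocks. Let $\mathcal P$ be the orthogonal projector onto $\K$ for the Frobenius inner product, and define $T:\K\to\K$ by $TX=\mathcal P(AX)$. The Ritz values are the eigenvalues of $T$, and
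\[
U_{2m}(t)=e^{-tT}V .
\]
Written in the Arnoldi basis of $\K$, this is the approximation \cite[(28)]{BEJ}. Each Ritz value is a Rayleigh quotient $\langle AX,X\rangle_F/\|X\|_F^2$. We put
\[
q(z)=\prod_{i=1}^m(z-s_i),\qquad \chi(z)=\prod_{j=1}^{2m}(z-\lambda_j),
\]
so that $g=\chi/q$. We assume throughout that $M<\infty$, since otherwise \eqref{main} says nothing.

The first lemma is the standard description of a Krylov approximation by interpolation at the Ritz values \cite{Saad,Guttel}; see also \cite[Theorem 3.1]{Simunec} for a contour integral form.

\begin{lemma}\label{lem:err}
For every $A$ and $t$ we have $e^{-tA}V-U_{2m}(t)=\varphi_t(A)\,g(A)V$, where
\begin{equation}\label{phi}
\varphi_t(\lambda)=\frac1{2\pi i}\oint\frac{e^{-tz}}{g(z)(z-\lambda)}\,dz
\end{equation}
and the contour surrounds $\lambda$ and the Ritz values.
\end{lemma}

\begin{proof}
Let $W=q(A)^{-1}V$. Then $\K=\{P(A)W:\deg P<2m\}$. Hence $T^jW=A^jW$ for $j<2m$, and in particular $V=q(T)W$. Let $P$ be the polynomial of degree less than $2m$ that interpolates $f(z)=q(z)e^{-tz}$ at the zeros of $\chi$, with multiplicities. Hermite's remainder formula reads $f=P+\varphi_t\chi$. Since $\chi(T)=0$,
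\[
U_{2m}(t)=f(T)W=P(T)W=P(A)W .
\]
Subtracting this from $e^{-tA}V=f(A)W$ leaves $\varphi_t(A)\chi(A)W=\varphi_t(A)g(A)V$.
\end{proof}

\subsection{An inequality for rational functions}

Let $\Hh$ be the open upper half-plane. The Schwarz--Pick lemma states that every holomorphic map $F:\Hh\to\Hh$ satisfies $|F'(i)|\le\im F(i)$. We apply it to an inverse branch of a primitive. Continuing an inverse branch over a region free of critical values and then applying a distortion theorem is a classical device, used for example by Smale \cite{Smale} for polynomials.

\begin{proposition}\label{prop:key}
Let $E$ be a real rational function with only real zeros and poles, with no pole at $0$, and with $E(z)=O(z^{-2})$ at infinity. Suppose that no zero of $E$ lies between two poles of the same sign. Then
\[
\Big|\frac1{2\pi}\int_{-\infty}^{\infty}E(i\omega)\,d\omega\Big|\le\sup_{\omega>0}\omega\,|E(i\omega)| .
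\]
\end{proposition}

\begin{proof}
The integral is real. We may assume that it is nonzero, and scale $E$ so that it equals $2\pi$. We must then find $\omega_0>0$ with $\omega_0|E(i\omega_0)|\ge1$. Put
\[
\Psi(z)=\int_0^zE(\zeta)\,d\zeta\quad(z\in\Hh),\qquad S=\{w:0<\im w<\pi\}.
\]
The map $\Psi$ is locally conformal in $\Hh$. It extends continuously to the circle $\R\cup\{\infty\}$, with the value $\infty$ at the poles of $E$. The poles cut this circle into arcs, and $\im\Psi$ is constant on each arc because $E$ is real. The constant is $0$ on the arc through $0$, and it is $\re\int_0^\infty E(i\omega)\,d\omega=\pi$ on the arc through $\infty$. By hypothesis, the other arcs contain no zero of $E$. Therefore
\begin{equation}\label{regular}
a\in\R\cup\{\infty\}\ \text{ and }\ \Psi(a)\in S\quad\Longrightarrow\quad a\in\R\ \text{ and }\ E(a)\ne0,\infty .
\end{equation}

\emph{Step 1: horizontal lines can be lifted.} Let $z\in\Hh$ with $\Psi(z)\in S$. Let $\sigma$ be the maximal solution in $\Hh$ of $\sigma'(x)=1/E(\sigma(x))$, $\sigma(0)=z$, so that $\Psi(\sigma(x))=\Psi(z)+x$. We claim that $\sigma$ is defined for all real $x$. If not, then as $x$ tends to a finite endpoint $x_*$, the point $\sigma(x)$ accumulates at some $a\in\R\cup\{\infty\}$, and $\Psi(a)=\Psi(z)+x_*\in S$. By \eqref{regular}, $\Psi-\Psi(a)$ extends to an injective holomorphic function on a disc about $a$. This function commutes with complex conjugation, so it is real only at real points of the disc. But it takes the real value $x-x_*$ at $\sigma(x)\in\Hh$, a contradiction.

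\emph{Step 2: an inverse on the whole strip.} Call a \emph{branch} any holomorphic map $\psi$ from an open horizontal substrip of $S$ into $\Hh$ such that $\Psi(\psi(w))=w$. Every $z$ as in Step~1 lies in the image of a branch. Indeed, lift a short vertical segment through $\Psi(z)$ by the local inverse of $\Psi$, and then lift the horizontal lines through its points by Step~1. The result is a right inverse of $\Psi$, continuous by continuous dependence on initial data, and hence holomorphic.

If the images of two branches share a point $z$, the branches agree near $\Psi(z)$. They then agree on the intersection of their strips, and together they form one branch. Consequently the images of the maximal branches partition $\Hh\cap\Psi^{-1}(S)$ into open sets.

The continuous function $\im\Psi(i\omega)$ goes from $0$ to $\pi$ on $[0,\infty]$. Let $\beta\le\infty$ be the first point where it equals $\pi$, and let $\alpha$ be its last zero before $\beta$. The segment $L=\{i\omega:\alpha<\omega<\beta\}$ is connected and $\Psi(L)\subset S$, so $L$ lies in the image of a single branch $\psi$. Since $\im\Psi$ takes all values in $(0,\pi)$ on $L$, this branch is defined on all of $S$.

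\emph{Step 3: the Schwarz--Pick lemma.} Choose $i\omega_0\in L$ with $\Psi(i\omega_0)=x_0+i\pi/2$, $x_0\in\R$. The map $F(\zeta)=\psi(x_0+\log\zeta)$ sends $\Hh$ into $\Hh$, and $F(i)=i\omega_0$. Hence $1/|E(i\omega_0)|=|F'(i)|\le\omega_0$.
\end{proof}

\begin{corollary}\label{cor:exp}
Let $r$ be a real rational function with $r(\infty)=0$, whose poles are positive and whose zeros are real, no zero lying between two poles. Then, for $t\ge0$ and a contour surrounding the poles,
\[
\Big|\frac1{2\pi i}\oint e^{-tz}r(z)\,dz\Big|\le\sup_{\omega>0}\omega\,|r(i\omega)| .
\]
\end{corollary}

\begin{proof}
By continuity we may take $t>0$. Fix the contour in the right half-plane. For each integer $k\ge1$, the function $E_k(z)=(1+tz/k)^{-k}r(z)$ satisfies the hypotheses of Proposition~\ref{prop:key}, and $|E_k|\le|r|$ on $i\R$. Moving the contour to $i\R$ gives the asserted bound for $\frac1{2\pi i}\oint E_k\,dz$. Now let $k\to\infty$ on the fixed contour.
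\end{proof}

\section{Application to the approximation of $e^{-tA}V$}

\subsection{Real shifts outside the spectral interval}

\begin{theorem}\label{th:main}
Let $A$ be symmetric positive semidefinite, and let the shifts be real and outside $\Lambda=[\lambda_{\min}(A),\lambda_{\max}(A)]$. Then
\[
\sup_{t\ge0}\|e^{-tA}V-U_{2m}(t)\|_F\le M\,\|g(A)V\|_F .
\]
\end{theorem}

\begin{proof}
The Ritz values lie in $\Lambda$, and they are nonzero because $M<\infty$. For positive $\lambda\in\Lambda$, Corollary~\ref{cor:exp} applies to $r(z)=1/(g(z)(z-\lambda))$, whose poles are in $\Lambda$ and whose zeros are the shifts. It gives
\[
|\varphi_t(\lambda)|\le\sup_{\omega>0}\frac{\omega}{|i\omega-\lambda|\,|g(i\omega)|}\le M .
\]
By continuity, $|\varphi_t|\le M$ on all of $\Lambda$. Since $A$ is symmetric, $\|\varphi_t(A)\|_2\le M$, and Lemma~\ref{lem:err} gives the result.
\end{proof}

Corollary~\ref{cor:exp} also applies to the integral studied in \cite{MR}. Let $Q$ be a real polynomial whose zeros are all positive, take $r(z)=Q(-z)/((z-\lambda)Q(z))$, and let $\lambda\downarrow0$. We find that the inverse Laplace transform of $Q(s)/(sQ(-s))$ is bounded by $1$ in modulus. Thus the logarithmic constant in \cite[Lemma 3.5]{MR} can be replaced by $1$, as Massei and Robol had observed experimentally \cite[Remark 3.7]{MR}.

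\subsection{Arbitrary shifts}

The selection rule in \cite[Algorithm 3]{BEJ}, as printed, places the shifts in the spectral interval, where Theorem~\ref{th:main} does not apply. The next bound covers such shifts, and also nonsymmetric matrices with positive semidefinite symmetric part. Its logarithm resembles that of \cite{MR}, but no condition number appears. We bound the variation of a rational function by means of its degree, as in the proof of the Kreiss matrix theorem by LeVeque and Trefethen \cite{LT}.

We also use von Neumann's inequality \cite{vN} in its half-plane form: if $A+A^T$ is positive semidefinite, and $\varphi$ is entire and tends to $0$ at infinity in $\re z\ge0$, then $\|\varphi(A)\|_2\le\sup_{i\R}|\varphi|$.

\begin{theorem}\label{th:log}
Let $A+A^T$ be positive semidefinite, and let the shifts be any complex numbers that are not eigenvalues of $A$. Then
\[
\sup_{t\ge0}\|e^{-tA}V-U_{2m}(t)\|_F\le\frac2\pi\big(2+\ln(8m)\big)\,M\,\|g(A)V\|_F .
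\]
\end{theorem}

\begin{proof}
The error vanishes at $t=0$, so let $t>0$. The function $\varphi_t=(f-P)/\chi$ of Lemma~\ref{lem:err} is entire and tends to $0$ at infinity in the closed right half-plane. It therefore suffices to bound $\varphi_t(\lambda)$ for $\lambda\in i\R$.

The Ritz values have nonnegative real parts and $M<\infty$, so the poles of $1/g$ lie in the open right half-plane. The function $1/(g(z)(z-\lambda))$ is $O(z^{-2})$, so its integral over the contour in \eqref{phi} vanishes. Subtracting this integral and moving the contour to the line $z=\lambda+ix$, we get
\[
e^{t\lambda}\varphi_t(\lambda)=\frac1{2\pi i}\oint\frac{e^{-t(z-\lambda)}-1}{g(z)(z-\lambda)}\,dz
=\frac1{2\pi i}\int_{-\infty}^\infty\frac{1-e^{-itx}}{x\,g(\lambda+ix)}\,dx .
\]
The same integral with numerator $e^{itx}-1$ is zero, as one sees by closing the line in the left half of the $z$-plane. Adding the two and rescaling $x$ gives
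\[
|\varphi_t(\lambda)|=\frac1\pi\int_{-\infty}^\infty\rho(x)\,\frac{\sin x}{x}\,dx,
\qquad \rho(x)=\re\frac{\eta}{g(\lambda+ix/t)},
\]
for a suitable constant $\eta$ with $|\eta|=1$.

The real rational function $\rho$ has degree at most $4m$, vanishes at infinity, and satisfies $|\rho|\le M$. Unless it is identically zero, it takes each value at most $4m$ times. Hence $\int|\rho'|\,dx\le8mM$. Put $R=8m$. The range $|x|\le R$ contributes at most $2M(1+\ln R)$ to the integral. For $x\ge R$ we have $|\int_R^x\xi^{-1}\sin\xi\,d\xi|\le2/R$. Integration by parts then shows that the range $|x|\ge R$ contributes at most $(2/R)\int|\rho'|\,dx\le2M$. Thus $|\varphi_t(\lambda)|\le\frac2\pi(2+\ln R)M$.
\end{proof}

\section{Examples}

All three examples have $m=p=1$ and
\[
A_\varepsilon=\begin{bmatrix}1&\varepsilon&c\\ \varepsilon&1&\varepsilon\\ 0&\varepsilon&\varepsilon\end{bmatrix},
\qquad s_1=\pm\frac34,\qquad V=(A_\varepsilon-s_1I)e_1,
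\]
where $c\ge0$ is fixed and $\varepsilon>0$ is small. The eigenvalues of $A_\varepsilon$ tend to $1,1,0$ as $\varepsilon\to0$, so the shift is admissible. We have $\K=\operatorname{span}\{e_1,e_2\}$, the Ritz values are $1\pm\varepsilon$, and $g(A_\varepsilon)V=\chi(A_\varepsilon)e_1=\varepsilon^2e_3$. Moreover
\[
\frac1{|g(i\omega)|^2}=\frac{\frac9{16}\big(1+\frac{16}9\omega^2\big)}{(1-\varepsilon^2)^2+2(1+\varepsilon^2)\omega^2+\omega^4}.
\]
The denominator is at least $(1-\varepsilon^2)^2(1+2\omega^2)$. So the maximum is attained at $\omega=0$, and $M=\frac34(1-\varepsilon^2)^{-1}$.

By Lemma~\ref{lem:err}, with a fixed contour in \eqref{phi},
\begin{equation}\label{limit}
\lim_{\varepsilon\to0}\frac{\|e^{-tA_\varepsilon}V-U_2(t)\|_F}{M\,\|g(A_\varepsilon)V\|_F}=\frac43\,\|h_t(A_0)e_3\|_2 .
\end{equation}
Here $h_t(\lambda)$ is the divided difference $f[1,1,\lambda]$ of $f(z)=(z-s_1)e^{-tz}$. Since $A_0^2=A_0$ and $A_0e_3=ce_1$, we have
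\[
h_t(A_0)e_3=h_t(0)\,e_3+c\,\big(h_t(1)-h_t(0)\big)e_1,
\]
where $h_t(1)=f''(1)/2$ and
\[
h_t(0)=f(0)-f(1)+f'(1)=-s_1+\big(s_1-t(1-s_1)\big)e^{-t}.
\]

\medskip\noindent{\bf Example 1} (the bound \eqref{main} is false).
Take $c=0$, $s_1=3/4$ and $t=4$. The matrix $A_\varepsilon$ is symmetric, and its leading minors $1$, $1-\varepsilon^2$ and $\varepsilon-\varepsilon^2-\varepsilon^3$ are positive. We have $h_4(0)=-(3+e^{-4})/4$, so the limit \eqref{limit} equals
\[
1+\tfrac13e^{-4}>1 .
\]
Thus \eqref{main} fails for all sufficiently small $\varepsilon$. The violation is strict, so it persists when a small $\delta>0$ is added to every entry of $A_\varepsilon$. The matrix is then positive both as a quadratic form and entrywise.

\medskip\noindent{\bf Example 2} (the constant in Theorem~\ref{th:main} is best possible).
Take $c=0$ and $s_1=-3/4$, so that Theorem~\ref{th:main} applies. The limit \eqref{limit} equals $\frac43|h_t(0)|$, which tends to $1$ as $t\to\infty$.

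\medskip\noindent{\bf Example 3} (a positive spectrum alone gives no such bound).
Take $c>0$ and $s_1=-3/4$. For small $\varepsilon$, the characteristic polynomial
\[
(x-1)^2(x-\varepsilon)-\varepsilon^2(2x-1-\varepsilon+c)
\]
alternates in sign at $x=0,\frac12,1,2$, so $A_\varepsilon$ has three positive eigenvalues. As $t\to\infty$ we have $h_t(1)\to0$ and $h_t(0)\to3/4$, so we can fix $t$ with $h_t(1)\ne h_t(0)$. The limit \eqref{limit} then tends to infinity with $c$. Hence in neither theorem can the hypothesis on $A$ be replaced by positivity of its eigenvalues.

\section{Conclusion}

The bound of \cite[Theorem 2]{BEJ} does not hold for all shifts, even for symmetric positive definite matrices. For a symmetric positive semidefinite matrix and real shifts outside its spectral interval, it holds with the optimal constant $1$, and follows from Hermite's formula and the Schwarz--Pick lemma. For arbitrary admissible shifts and $A+A^T$ positive semidefinite, it holds up to the factor $\frac2\pi(2+\ln(8m))$. We have not determined the optimal factor in this last case.

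\end{document}
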